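# Interpolation error of oversmoothed Gaussian process regression on and off a lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process model is oversmoothed if its spectral density decays faster than the true one. We ask how much this misspecification can cost and how the cost depends on the design of experiments. For isotropic models on any lattice, in any dimension, the interpolation error is at most twice the error of the correct model. The constant 2 is sharp and characterizes lattices: every other stationary separated design violates the bound, already for the squared exponential covariance with a wrong length scale. In dimension two and higher the bound is also unstable. Suppose that the lattice points are displaced independently, however slightly. Then, for every fixed true covariance, the error tends to infinity as the length scale of a squared exponential model, or the smoothness of a Matérn model, grows.

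## 1. Introduction

Gaussian process regression requires a covariance function, and the one in use is seldom the true one. The damage can be measured by the interpolation error, the mean squared prediction error averaged over space.

Zaytsev, Romanenkova and Ermilov (2018) computed this error for a misspecified model on an infinite grid. They found that a wrong length scale hardly matters for the exponential covariance, and observed numerically that it does matter for smoother covariances. Their experiments are one-dimensional, and they treat the grid as a convenience of the analysis.

This leaves a question. **Is tolerance to misspecification a property of Gaussian process regression, or a property of the grid?**

We answer it for oversmoothing, that is, for a model whose length scale or smoothness is too large. We compare the error of the wrong model with that of the correct model on the same design, and take the worst ratio over all such pairs. This ratio equals 2 on every lattice and exceeds 2 on every other design. It is infinite for an arbitrarily small independent jitter of a lattice in dimension $d\ge2$. The first statement has a short proof. The other two, which are the main results, rest on a description of the limit of kriging for a general stationary design.

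The paper is organized as follows:

- Section 2 reviews earlier work;
- Section 3 defines the interpolation error for a stationary design;
- Section 4 states the results and applies them to the Matérn and squared exponential families;
- Section 5 concludes, and Appendix A contains the proofs.

## 2. Related work

Exact formulas for the error on a grid appear in Stein (1999), Zaytsev and Burnaev (2017) and Zaytsev et al. (2018). Conditions under which a fixed wrong model is asymptotically as good as the true one are given by Stein (1999) and Kirchner and Bolin (2022). They do not cover a wrong smoothness.

For a wrong smoothness, the available results concern rates. Narcowich, Ward and Wendland (2006), Tuo and Wang (2020) and Wynne, Briol and Girolami (2021) show that an oversmoothed Matérn model keeps the optimal rate on quasi-uniform designs. Their constants depend on the model. We obtain the sharp model-free constant on lattices, and show that no such constant exists for some designs arbitrarily close to a lattice.

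Another line of work studies increasingly flat kernels. On a fixed finite set, Gaussian interpolants converge to a polynomial interpolant (Schaback, 2005). On a grid, spline and radial basis interpolants converge to band-limited ones (Schoenberg, 1974; Baxter, 1992). Lyubarskii and Madych (1994) and Schlumprecht and Sivakumar (2009) extended this to sequences on the line whose exponentials form a Riesz basis. The multivariate results of Bailey, Schlumprecht and Sivakumar (2009) and Hamm (2014) assume a Riesz basis for a convex body close to a ball. Our Proposition 6 goes in the opposite direction. It assumes only a mean-square bound and derives the frequency band from the design.

Wan (2026) and Ortega-Cerdà (2026) proved that a ball in dimension $d\geq 2$ has no Riesz basis of exponentials. Ortega-Cerdà also showed that it does have complete and minimal exponential systems. For jittered lattices we must exclude a property between these two, namely completeness with a biorthogonal system bounded in mean square. Their theorems do not give this and are not used here.

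Three ideas are borrowed. The factor 2 arises as in the nearest neighbour bound of Cover and Hart (1967). The weak tiling identity and the use of its atoms in the proof of Theorem 3 follow Lev and Matolcsi (2022). The dimension count in Proposition 6 is a stationary version of that of Landau (1967).

## 3. Interpolation error for a stationary design

We write $\hat g(\omega)=\int g(x)e^{-2\pi i\omega\cdot x}dx$. The norm and inner product of $L^2(\mathbb R^d)$ carry no subscript. The closed ball of radius $r$ about $0$ is $B_r$. For bounded $S$, the space $PW(S)$ consists of the functions in $L^2$ whose Fourier transform vanishes outside $S$.

A **design** is a stationary ergodic random set $D\subset\mathbb R^d$ whose points are at least $\delta$ apart, for a non-random $\delta>0$. We rescale it to have unit intensity. A lattice translated by a uniform random vector is a design, and we call it simply a lattice. The Palm expectation $\mathbb E^0$ describes $D$ as seen from a typical point, through Campbell's formula
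$$\mathbb E\sum_{x\in D}\Phi(x,D-x)=\int\mathbb E^0\,\Phi(x,D)\,dx .$$

A spectral density $F$ is **admissible** if it is smooth, positive, integrable and a nonincreasing function of $|\omega|$. We write $F(r)$ for its value at radius $r$, and $R_F(x)=\int F(\omega)e^{2\pi i\omega\cdot x}d\omega$ for its covariance function. All densities below are admissible. The main examples, normalized to unit integral, are the squared exponential and Matérn densities
$$F_\theta(\omega)\propto e^{-|\omega|^2/(2\theta)},\qquad F_{\nu,\theta}(\omega)\propto(\theta^2+|\omega|^2)^{-\nu-d/2}.$$
A smaller $\theta$ means a longer length scale.

We use the Plancherel–Pólya and Ingham inequalities (see Olevskii and Ulanovskii, 2016). There are $c,C,\rho>0$, depending only on $d$ and $\delta$, such that for $a\in\ell^2(D)$ and $\hat a(\omega)=\sum_x a_xe^{-2\pi i\omega\cdot x}$,
$$\int_{\omega_0+[0,1]^d}|\hat a|^2\le C\|a\|_{\ell^2}^2\quad\text{for all }\omega_0,\qquad\int_{B_\rho}|\hat a|^2\ge c\|a\|_{\ell^2}^2 .$$
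Hence the matrix $\mathbf R_G=(R_G(x-y))_{x,y\in D}$ is bounded on $\ell^2(D)$, and
$$\mathbf R_G\ge c\,G(\rho)\,I. \tag{1}$$

Let $f$ be a centred stationary Gaussian process with spectral density $F$, independent of $D$. Regression with the assumed density $G$ gives the predictor
$$\tilde f(z)=\sum_{x\in D}K_x(z)f(x),\qquad K_x=\sum_{y\in D}(\mathbf R_G^{-1})_{xy}R_G(\cdot-y).$$
Its **interpolation error** and its **noise gain** are
$$\sigma^2(G,F)=\mathbb E\,[\tilde f(0)-f(0)]^2,\qquad N(G)=\mathbb E\sum_{x\in D}K_x(0)^2=\mathbb E^0\|K_0\|^2 .$$
By ergodicity, $\sigma^2(G,F)$ is the spatial average of the mean squared error for almost every realization of $D$. The gain is the variance of the predictor when the data are independent with unit variance. The two quantities are related as follows.

**Lemma 1.** *For every design and all $F,G$,*
$$\lim_{\theta\to\infty}\sigma^2(G,F_\theta)=1+N(G),\qquad \sigma(G,F)\ge\sqrt{cF(\rho)N(G)}-\sqrt{R_F(0)} .$$

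On a lattice $\Lambda$ with dual lattice $\Lambda^*$ we have $K_x=K(\cdot-x)$, where $\hat K=G/\sum_{k\in\Lambda^*}G(\cdot+k)$, and
$$\sigma^2(G,F)=\int_{\mathbb R^d}F(\omega)\Big[(1-\hat K(\omega))^2+\sum_{k\in\Lambda^*\setminus\{0\}}\hat K(\omega+k)^2\Big]d\omega. \tag{2}$$
This is the formula of Zaytsev et al. (2018), who state it for rectangular grids. It holds on any lattice because, by Poisson summation, the predictor maps the wave $e^{2\pi i\omega\cdot z}$ to $\sum_k\hat K(\omega+k)e^{2\pi i(\omega+k)\cdot z}$.

## 4. Interpolation error for the oversmoothed case

We say that $G$ **oversmooths** $F$ if $G/F$ is a nonincreasing function of $|\omega|$. The **price of oversmoothing** on $D$ is
$$\Pi(D)=\sup\Big\{\frac{\sigma^2(G,F)}{\sigma^2(F,F)}:\ G\text{ oversmooths }F\Big\}.$$
Let $\Pi_{\rm SE}(D)\le\Pi(D)$ be the same supremum over the pairs $G=F_{\theta'}$, $F=F_\theta$ with $\theta'\le\theta$.

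**Theorem 2.** *On any lattice, if $G$ oversmooths $F$, then*
$$\sigma^2(G,F)\le2\int F(1-\hat K)\,d\omega\le2\,\sigma^2(F,F).$$

The integral in the middle is the simplified expression for the error at the end of the proof in Zaytsev et al. (2018). It equals (2) when $G=F$, but not in general. Theorem 2 shows that under oversmoothing it underestimates the error by a factor of at most 2.

Undersmoothing admits no such bound. If $G$ is fixed and $\theta\to0$, then $\sigma^2(F_\theta,F_\theta)\to0$, while (2) stays bounded away from zero.

To treat other designs we let the model become smoother and smoother. A sequence $G_n$ is **flattening** if
$$\frac1{G_n(r)}\int_{|\omega|>s}G_n(\omega)\,d\omega\to0\qquad\text{for all }0<r<s .$$
By monotonicity, this implies $G_n(s)/G_n(r)\to0$. Examples are $F_\theta$ with $\theta\to0$, and $F_{\nu,\theta}$ with $\theta$ fixed and $\nu\to\infty$.

**Theorem 3.** *For every design and every flattening sequence, $\liminf N(G_n)\ge1$, with equality if and only if the design is a lattice. On a lattice, $N(G)\le1$ for every $G$.*

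**Corollary 4.** *On a lattice, $\Pi(D)=\Pi_{\rm SE}(D)=2$. On every other design, $\Pi(D)\ge\Pi_{\rm SE}(D)>2$.*

Now let $\Lambda$ be a lattice of unit density. Let $U$ be a bounded connected open set such that the sets $j+\overline U$, $j\in\Lambda$, are disjoint. Let $\xi_j$ be independent vectors with a common density $\psi$ that is positive and continuous on $U$ and zero elsewhere. The **jittered lattice** is the set $\{j+\xi_j:j\in\Lambda\}$, translated by an independent vector uniform on a fundamental cell. For instance, $\xi_j$ may be uniform on an arbitrarily small ball.

**Theorem 5.** *Let $D$ be a jittered lattice in dimension $d\ge2$. For every flattening sequence, $N(G_n)\to\infty$. Consequently $\sigma^2(G_n,F)\to\infty$ for every fixed $F$, and $\Pi_{\rm SE}(D)=\infty$.*

Theorems 3 and 5 both rest on the next statement. A family $(L_x)_{x\in D}$ of random functions is called covariant if $L_x(z;D)=L_0(z-x;D-x)$.

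**Proposition 6.** *Let $G_n$ be flattening and $N_*=\liminf N(G_n)<\infty$. Then there are a non-random bounded set $S$ of volume 1 and a covariant family of real functions $L_x\in PW(S)$ with the following properties.*

- *(a) $L_x(y)=\delta_{xy}$ on $D$, $\ \mathbb E^0\hat L_0=1_S$, and $\mathbb E^0\|L_0\|^2\le N_*$.*
- *(b) Almost surely, for every $r>0$ and every Schwartz function $g\in PW(B_r)$, the function $Qg=\sum_xg(x)L_x$ lies in $PW(B_r)$ and agrees with $g$ on $D$.*
- *(c) Almost surely, no nonzero function in $PW(S)$ vanishes on $D$.*

On a lattice, $S$ is the Voronoi cell of the dual lattice. Under jitter we show that $S$ would have to be a ball, and also that its translates by the dual lattice would have to cover space. These two requirements are compatible only for $d=1$.

Proposition 6 also covers missing observations, in every dimension.

**Corollary 7.** *Delete the points of any design independently, each with probability $\varepsilon\in(0,1)$. The conclusions of Theorem 5 hold for the resulting design.*

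The restriction $d\ge2$ in Theorem 5 is necessary. The next fact is known in substance (Lyubarskii and Madych, 1994; Schlumprecht and Sivakumar, 2009). We include a proof because we need uniform constants.

**Proposition 8.** *For a jittered lattice on the line with $|\xi_j|\le\alpha<1/4$, we have $\sup_GN(G)<\infty$.*

### 4.1 Interpolation error for the Matérn and squared exponential spectral densities

Differentiating $\log(G/F)$ with respect to $|\omega|^2$ shows that:

- $F_{\theta'}$ oversmooths $F_\theta$ if $\theta'\le\theta$;
- $F_{\nu',\theta'}$ oversmooths $F_{\nu,\theta}$ if $\nu'\ge\nu$ and $\theta'\le\theta$;
- $F_{\theta'}$ oversmooths $F_{\nu,\theta}$ if $\theta'\le\theta^2/(2\nu+d)$.

As an example, let the true process in the plane have the exponential covariance, $\nu=\frac12$. Fit a squared exponential model and let $\theta'\to0$. On the square grid, the error is at most twice the optimal one for all $\theta'\le\theta^2/3$. Now move each grid point independently and uniformly within a disc of radius $10^{-6}$ grid steps. The error of the same procedure tends to infinity.

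It matters that the points move independently. Suppose instead that whole rows and columns are shifted, by less than a quarter of a step. The design is then a product of the designs in Proposition 8. The squared exponential cardinal functions factorize, so the gain stays bounded.

## 5. Conclusions

Lattices are exactly the designs on which oversmoothing can at most double the interpolation error. In dimension two and higher, an arbitrarily small independent jitter removes every bound, and randomly missing observations do so in any dimension. Conclusions about strong misspecification drawn from a grid, or from one-dimensional experiments, therefore need not carry over to scattered designs.

The results concern noiseless interpolation without a nugget. The proof of Theorem 5 uses compactness and gives no rate of divergence. Finding that rate remains open.

## Appendix A. Proofs of the results

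### Proof of Lemma 1

Put $w=(K_x(0))_{x\in D}$. Then
$$\sigma^2(G,F_\theta)=1-2\,\mathbb E\sum_xw_xR_{F_\theta}(x)+\mathbb E\,w^{T}\mathbf R_{F_\theta}w .$$
Let $\theta\to\infty$. By separation, $\|\mathbf R_{F_\theta}-I\|\to0$ uniformly in $D$, so the last term tends to $N(G)$. The middle term is at most $2N(G)^{1/2}\|R_{F_\theta}\|$ in absolute value, which tends to $0$.

For the second claim, (1) gives $\mathbb E\tilde f(0)^2\ge cF(\rho)N(G)$. Now apply the triangle inequality. ∎

### Proof of Theorem 2

Fix $\omega$. Put $\Phi=\sum_kF(\omega+k)$, $p_k=F(\omega+k)/\Phi$ and $q_k=\hat K(\omega+k)$. Both $p$ and $q$ are probability vectors on $\Lambda^*$. Folding (2) onto a fundamental cell of $\Lambda^*$ gives
$$\sigma^2(G,F)=\int_{\rm cell}\Phi\,\big(1-2\,p\cdot q+|q|^2\big),\qquad\sigma^2(F,F)=\int_{\rm cell}\Phi\,\big(1-|p|^2\big).$$
Since $|q|^2\le1$, the first integral is at most $2\int_{\rm cell}\Phi\,(1-p\cdot q)=2\int F(1-\hat K)$.

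Both $p_k$ and $q_k/p_k$ are nonincreasing functions of $|\omega+k|$. Therefore
$$p\cdot q-|p|^2=\frac12\sum_{j,k}p_jp_k\,(p_j-p_k)\Big(\frac{q_j}{p_j}-\frac{q_k}{p_k}\Big)\ge0,$$
which gives the second inequality. ∎

### Proof of Proposition 6

Let $\mathcal H_G$ be the space with norm $\|g\|_G^2=\int|\hat g|^2/G$. Its reproducing kernel is $R_G$. The map $g\mapsto\sum_xg(x)K_x$ is the orthogonal projection in $\mathcal H_G$ whose null space consists of the functions vanishing on $D$. Write $K^n_x$ and $Q_n$ for the cardinal functions and the projection associated with $G_n$.

Pass to a subsequence along which $N(G_n)\to N_*$ and $K_0^n$ converges weakly in $\mathcal L=L^2(\mathbb P^0;L^2(\mathbb R^d))$. Call the limit $L_0$. It is real and satisfies $\mathbb E^0\|L_0\|^2\le N_*$. Every $\kappa\in\mathcal L$ generates a covariant family $(\kappa_x)$, and this defines $L_x$.

**Step 1: the limit interpolates.** By (1),
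$$\|K_0^n\|_{G_n}^2=(\mathbf R_{G_n}^{-1})_{00}\le\frac1{cG_n(\rho)} .$$
Since $G_n$ is flattening, the $L^2$ norm of $\hat K_0^n$ outside $B_{2\rho}$ tends to zero uniformly in $D$. By the Cauchy–Schwarz inequality, so does the $L^1$ norm. Thus $L_0\in PW(B_{2\rho})$.

For $\eta>0$, consider the set of $\kappa\in\mathcal L$ such that almost surely
$$\sup_{y\in D}\Big|\int_{B_{2\rho}}\hat\kappa(\omega)e^{2\pi i\omega\cdot y}d\omega-\delta_{0y}\Big|\le\eta .$$
This set is closed and convex, hence weakly closed. It contains $K_0^n$ for large $n$. So $L_0(y)=\delta_{0y}$ on $D$.

**Step 2: property (b).** For a Schwartz function $g$, separation and Campbell's formula give
$$\mathbb E\Big\|\sum_xg(x)\kappa_x\Big\|^2\le C_g\,\mathbb E\sum_x|g(x)|\,\|\kappa_x\|^2=C_g\|g\|_{L^1}\|\kappa\|_{\mathcal L}^2 .$$
Hence $Q_ng\to Qg$ weakly in $L^2(\mathbb P;L^2)$. If $g\in PW(B_r)$ and $s>r$, then
$$\int_{|\omega|>s}|\widehat{Q_ng}|^2\le G_n(s)\|g\|_{G_n}^2\le\frac{G_n(s)}{G_n(r)}\|g\|^2\to0 .$$
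So $Qg\in PW(B_r)$ almost surely.

Almost surely $\sum_x(1+|x|)^{-d-1}\|L_x\|<\infty$, so $Q$ is continuous from the Schwartz space to $L^2$. By separability, one null set serves for all $g$ and all rational $r$, and hence for all $r$. The terms of $Qg$ lie in $PW(B_{2\rho})$, so the series also converges uniformly, and $Qg=g$ on $D$.

**Step 3: the variance of $\widehat{Qg}$.** For $a\in L^2(\mathbb P^0)$, the sum $Z_a(g)=\sum_xg(x)a(D-x)$ is a stationary random tempered distribution. Its mean is $\mathbb E^0a\int g$. By the Bochner–Schwartz theorem, $\operatorname{Var}Z_a(g)=\int|\hat g|^2d\mu_a$ for a tempered measure $\mu_a$.

The measure $|\hat g|^2\mu_a$ is the spectral measure of $Z_a(g)-\mathbb EZ_a(g)$ under the translation group acting on $L^2(\mathbb P)$. This space is separable, so a single finite measure $m$ dominates the spectral measures of all its centred elements. By ergodicity we may take $m\{0\}=0$. Thus $\mu_a\ll m$ for every $a$.

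Take $a=\hat L_0(\omega)$, call its measure $\mu_\omega$, and put $p(\omega)=\mathbb E^0\hat L_0(\omega)$. Since $\widehat{Qg}(\omega)=Z_a(ge^{-2\pi i\omega\cdot})$, for almost every $\omega$ we have
$$\mathbb E\,\widehat{Qg}(\omega)=p(\omega)\hat g(\omega),\qquad\operatorname{Var}\widehat{Qg}(\omega)=\int|\hat g(\omega+k)|^2\mu_\omega(dk). \tag{3}$$

For each rational $r$, apply (b) to a Schwartz function whose transform is positive in the interior of $B_r$ and zero elsewhere. This shows that $\mu_\omega\{k:|\omega+k|<|\omega|\}=0$ for almost every $\omega$.

For $k\ne0$, the set $\{\omega:|\omega+k|=|\omega|\}$ is a hyperplane. By Fubini's theorem, $m\{k:|\omega+k|=|\omega|\}=0$ for almost every $\omega$. Together,
$$\mu_\omega\{k:|\omega+k|\le|\omega|\}=0\quad\text{for almost every }\omega. \tag{4}$$

**Step 4: the set $S$.** Let $\hat h\in C_c^\infty$, and define $g_n$ by $\hat g_n=G_n\hat h$. The function $g_n-Qg_n$ is band-limited and vanishes on $D$. It is therefore orthogonal in $\mathcal H_{G_n}$ to every $K_x^n$. This orthogonality reads
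$$\langle K^n_x,v\rangle=\langle K_x^n,v_n\rangle,\qquad\text{where}\quad\hat v=(1-p)\hat h,\quad\hat v_n=\frac{\widehat{Qg_n}}{G_n}-p\hat h .$$
By (3),
$$\mathbb E\|v_n\|^2=\iint\frac{G_n(\omega+k)^2}{G_n(\omega)^2}\,|\hat h(\omega+k)|^2\,\mu_\omega(dk)\,d\omega .$$
By (4), the ratio is at most 1 and tends to 0 almost everywhere. Without the ratio, the integral is at most $\mathbb E\|Qh\|^2<\infty$. So $\mathbb E\|v_n\|^2\to0$ by dominated convergence.

The gains are bounded, and $D\cap B_1$ has boundedly many points. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\sum_{x\in D\cap B_1}|\langle K_x^n,v\rangle|\to0 .$$
The left side is a continuous seminorm of $K_0^n\in\mathcal L$, so this seminorm vanishes at the weak limit $L_0$. By Campbell's formula and continuity in $x$, we get $\langle L_0,v\rangle=0$ almost surely.

Letting $\hat h$ run through a countable dense family gives $(1-\bar p)\hat L_0=0$. So $\hat L_0$ vanishes outside $S=\{p=1\}$. Taking expectations, $p=1_S$. The set $S$ lies in $B_{2\rho}$ up to a null set, and its volume is $\int p=\mathbb E^0L_0(0)=1$. This proves (a).

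**Step 5: property (c).** The restriction map $T:PW(S)\to\ell^2(D)$ is bounded. Its range is dense because $TL_x=\delta_x$. In the polar decomposition $T=W|T|$, the functions $u_x=W^*\delta_x$ thus form a covariant orthonormal basis of $(\ker T)^\perp$.

The reproducing kernel of $PW(S)$ equals 1 on the diagonal. So the reproducing kernel of $\ker T$ has the nonnegative diagonal $1-\sum_x|u_x(z)|^2$. By Campbell's formula, its expectation is $1-\mathbb E^0\|u_0\|^2=0$. It vanishes almost surely at all rational $z$, so $\ker T=\{0\}$. ∎

### Proof of Theorem 3

On a lattice, $N(G)=\int\hat K^2\le\int\hat K=1$.

For any design with $N_*<\infty$, Proposition 6(a) gives
$$N_*\ge\mathbb E^0\|L_0\|^2=1+\mathbb E^0\|\hat L_0-1_S\|^2\ge1 .$$
It remains to show that $N_*=1$ forces a lattice. In that case $\hat L_0=1_S$ almost surely. So for almost every $\omega\in S$, the measure $\mu_\omega$ is the symmetric measure $\gamma$ defined by $\operatorname{Var}\sum_xg(x)=\int|\hat g|^2d\gamma$. Recall that $\gamma\{0\}=0$.

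**Step 1: $S$ is convex.** Let
$$V=\{\omega:|\omega|\le|\omega-k|\text{ for all }k\in\operatorname{supp}\gamma\}.$$
This set is closed and convex. By (4), we may assume that $S\subset V$.

We have $\langle L_x,L_y\rangle=L_x(y)=\delta_{xy}$. Hence $\mathbb E\|Qg\|^2=\mathbb E\sum_x|g(x)|^2=\|g\|^2$ for every Schwartz function $g$. Comparing with (3), we obtain
$$1_S(\zeta)+\gamma\{k:\zeta-k\in S\}=1\quad\text{for almost every }\zeta .$$
If $k\in\operatorname{supp}\gamma$ and $\zeta-k\in V$, then $|\zeta-k|\le|\zeta|$, because $-k\in\operatorname{supp}\gamma$. With $A_\zeta=\{k:|\zeta-k|\le|\zeta|\}$, it follows that
$$\gamma(A_\zeta)\ge1\quad\text{for almost every }\zeta\notin S. \tag{5}$$
For $\zeta$ in the interior of $V$, the set $A_\zeta$ contains no nonzero point of $\operatorname{supp}\gamma$. So $S=V$ up to a null set, and $V$ is a convex body of volume 1.

**Step 2: atoms of $\gamma$.** The sets $A_\zeta$ are closed balls depending continuously on $\zeta$. Approaching from outside $V$, we see that (5) extends to every $\zeta\in\partial V$.

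For such $\zeta$, each nonzero $k\in A_\zeta\cap\operatorname{supp}\gamma$ gives a half-space $\{\omega:\omega\cdot k\le|k|^2/2\}$ that supports $V$ at $\zeta$. Distinct $k$ give distinct half-spaces. So if $V$ has only one supporting half-space at $\zeta$, there is exactly one such $k$, and $\gamma\{k\}\ge1$.

A convex body is the intersection of its supporting half-spaces at such points (Rockafellar, 1970, Theorem 18.8). With the countable set $\Gamma=\{k:\gamma\{k\}\ge1\}$, we conclude that
$$V=\{\omega:|\omega|\le|\omega-k|\text{ for all }k\in\Gamma\}. \tag{6}$$

**Step 3: each atom confines $D$ to parallel hyperplanes.** Fix $k\in\Gamma$ and write $e(x)=e^{2\pi ik\cdot x}$. Put
$$\phi_t(x)=t^{-d}e^{-\pi|x|^2/t^2},\qquad Y_t=\sum_{x\in D}\phi_t(x),\qquad Y_t'=\sum_{x\in D}\phi_t(x)e(x).$$
As $t\to\infty$, we have $\mathbb EY_t^2=1+\int|\hat\phi_t|^2d\gamma\to1$, while $\mathbb E|Y'_t|^2\ge\gamma\{k\}\ge1$. Since $|Y_t'|\le Y_t$,
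$$\mathbb E(Y_t-|Y_t'|)^2\le\mathbb EY_t^2-\mathbb E|Y_t'|^2\to0 .$$
Choose $\lambda_t$ of modulus 1 with $Y'_t=\lambda_t|Y_t'|$. Then $\sum_x\phi_t(x)|e(x)-\lambda_t|^2=2(Y_t-|Y_t'|)$. For fixed $R$ and $t\ge R$, Campbell's formula and separation give
$$\mathbb E^0\sum_{y\in D\cap B_R}|e(y)-1|^2\le\frac{C_R}{t^d}\,\mathbb E\sum_{x\in D\cap B_{2t}}|e(x)-\lambda_t|^2\le C_R'\,\mathbb E(Y_t-|Y_t'|)\to0 .$$
Hence, almost surely, $D-D$ is contained in $\Lambda=\{y:k\cdot y\in\mathbb Z\text{ for all }k\in\Gamma\}$.

**Step 4: $D$ is a lattice.** Since $V$ is bounded, $\Gamma$ spans $\mathbb R^d$, so the group $\Lambda$ is discrete. It has full rank because $D$ has positive density.

We have $\Gamma\subset\Lambda^*$, so by (6) the body $V$ contains the Voronoi cell of $\Lambda^*$. The volume of that cell is the density of $\Lambda$, which is therefore at most 1. But $D$ has intensity 1 and lies in a translate of $\Lambda$. The stationary set $(D+\Lambda)\setminus D$ thus has intensity zero, and is almost surely empty. ∎

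### Proof of Corollary 4

We have $\sigma^2(F_\theta,F_\theta)\le1$. Fixing $\theta'$ and letting $\theta\to\infty$ in Lemma 1 gives
$$\Pi_{\rm SE}(D)\ge1+\sup_{\theta'}N(F_{\theta'}). \tag{7}$$
Now apply Theorem 3 with $\theta'\to0$. For the upper bound on a lattice, apply Theorem 2. ∎

### Proof of Theorem 5

We need an elementary lemma.

**Lemma 9.** *Let $M$ be a smooth function from a connected open set $O\subset\mathbb R^l$ to real square matrices. If $M$ is invertible almost everywhere and $\|M^{-1}\|$ is locally integrable, then $\det M$ does not take both signs.*

*Proof.* Suppose that it does. The closures of $\{\det M>0\}$ and $\{\det M<0\}$ cover $O$, so they meet in $O$. Hence some closed ball in $O$ has interior points $y,y'$ with $\det M(y)>0>\det M(y')$.

Every sufficiently small translate of the segment $[y,y']$ then contains a zero of $\det M$, say at parameter $t_0$. Along that segment, the least singular value of $M$ is at most $C|t-t_0|$. So the integral of $\|M^{-1}\|$ along each of these segments diverges. By Fubini's theorem, this contradicts local integrability. ∎

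Suppose now that $\liminf N(G_n)<\infty$, and take $S$ and $L_x$ from Proposition 6. The set $\{x_j=j+\xi_j\}$ is a translate of the Palm version of the design. By covariance, all the conclusions of the proposition hold for it, so we work with this set. Write $L_j$ for $L_{x_j}$. Then $\mathbb E\|L_j\|^2$ is finite and does not depend on $j$.

**Step 1: $S$ is a ball.** Let $B=B_r$ have volume 1, and suppose that $B\setminus S$ has positive measure. Then so does $B_{r'}\setminus S$ for some $r'<r$.

Take a Schwartz function $g$ with $\hat g$ positive in the interior of $B_{r'}$ and zero elsewhere. By (b), the function $g-Qg$ lies in $PW(B_{r'})$ and vanishes on $D$. It is nonzero, since $\widehat{Qg}=0$ outside $S$. So the space
$$\mathcal W=\{w\in PW(B_{r'}):w(x_j)=0\text{ for all }j\ne0\}$$
is almost surely nonzero.

This space does not depend on $\xi_0$. Its functions are analytic, so their common zeros form a null set. Since $\xi_0$ has a density, almost surely some $w\in\mathcal W$ has $w(x_0)=1$.

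Multiply $w$ by a Schwartz function in $PW(B_{r-r'})$ that equals 1 at $x_0$. The product $g_1$ is a Schwartz function in $PW(B)$ with $g_1(x_j)=\delta_{0j}$. By (b), $L_0=Qg_1\in PW(B)$. By (a), $S\subset B$ up to a null set. Both sets have volume 1, so $B\setminus S$ is null, a contradiction. Hence $S=B$ up to a null set.

**Step 2: translates of $B$ leave a gap.** Suppose that $B+\Lambda^*=\mathbb R^d$. Since $B$ has the volume of a cell of $\Lambda^*$, the translates have disjoint interiors. The sphere $\partial B$ is then covered by finitely many other translates, each meeting it in at most one point. This is impossible for $d\ge2$.

So the image of $B$ in the torus $\mathbb R^d/\Lambda^*$ has a symmetric open complement $Z$ of measure $\varkappa>0$.

**Step 3: resampling finitely many points.** Let $J\subset\Lambda$ be a finite box with $|J|\ge2$. Form $D'$ by replacing $x_j$, $j\in J$, with independent copies $x_j'$. The pair $(D,D')$ is exchangeable. Let $L_j'$ be the functions associated with $D'$. For $y\in O=\prod_{j\in J}(j+U)$, put
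$$M(y)=\big(L_i(y_j)\big)_{i,j\in J}.$$

For $i\in J$, the function $L_i-\sum_{j\in J}L_i(x_j')L_j'$ lies in $PW(B)$ and vanishes on $D'$. By (c), it is zero. Evaluating it at $x_l$, $l\in J$, shows that
$$M(x')^{-1}=\big(L_j'(x_l)\big)_{j,l\in J}.$$
By exchangeability, $M(x')^{-1}$ has the same law as $M(x')$. This has two consequences.

First, $\det M(x')$ has the same law as its reciprocal, so $\mathbb P(|\det M(x')|\ge1)\ge\frac12$.

Second, $\sup|L_j|\le\|L_j\|$, so $\mathbb E\|M(x')^{-1}\|^2<\infty$. The density of $x'$ is locally bounded below on $O$. Hence, for almost every $D$, Lemma 9 applies, and $\det M$ has constant sign on $O$.

Given $D$, the columns of $M(x')$ are independent. The constant sign and the multilinearity of the determinant give
$$\mathbb E\big[\,|\det M(x')|\;\big|\;D\big]=|\det\bar M|,\qquad\bar M_{ij}=\int L_i(j+\xi)\psi(\xi)\,d\xi .$$
By the conditional Markov inequality,
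$$\tfrac12\le\mathbb E\min(1,|\det\bar M|)\le\mathbb E\,|\det\bar M|^{2/|J|}. \tag{8}$$

**Step 4: the averaged determinant is small.** Define $\bar M_{ij}$ by the same formula for all $i,j\in\Lambda$, keeping the notation $\bar M$ for the $J\times J$ block. The row $m_i=(\bar M_{ij})_{j\in\Lambda}$ is the restriction to $\Lambda$ of a function in $PW(B)$ with norm at most $\|L_i\|$. By stationarity and the Plancherel–Pólya inequality,
$$\mathbb E\bar M_{ij}^2=b(j-i),\qquad\beta:=\sum_{j\in\Lambda}b(j)<\infty .$$
By Poisson summation, the Fourier series of $m_i$ vanishes on $Z$.

Let $P$ be the orthogonal projection on $\ell^2(\Lambda)$ that multiplies Fourier series by $1_Z$. Then $Pm_i=0$. The $J\times J$ block $P_J$ is real and symmetric, with eigenvalues in $[0,1]$ and trace $\varkappa|J|$. Moreover,
$$\operatorname{tr}(\bar MP_J\bar M^T)=\sum_{i\in J}\|P1_Jm_i\|_{\ell^2}^2=\sum_{i\in J}\|P1_{\Lambda\setminus J}\,m_i\|_{\ell^2}^2\le\sum_{i\in J,\ j\notin J}\bar M_{ij}^2 .$$
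The expectation of the last sum is $\epsilon_J|J|$. Since $b$ is summable, $\epsilon_J\to0$ as all sides of $J$ grow.

For $t>0$ and $\lambda\in[0,1]$ we have $1+t\lambda\ge(1+t)^\lambda$. So $\det(I+tP_J)\ge(1+t)^{\varkappa|J|}$. Apply the arithmetic–geometric mean inequality to the eigenvalues of $\bar M(I+tP_J)\bar M^T$ and take expectations:
$$\mathbb E\,|\det\bar M|^{2/|J|}\le(1+t)^{-\varkappa}(\beta+t\epsilon_J).$$
Choosing first $t$ and then $J$ large makes the right side less than $\frac12$. This contradicts (8).

Hence $N(G_n)\to\infty$. The remaining claims follow from Lemma 1 and (7). ∎

### Proof of Corollary 7

Let $D$ be the thinned design, rescaled to unit intensity. The parent design has at most $n_0$ points in $B_1$, for a non-random $n_0$. All of them are deleted with conditional probability at least $\varepsilon^{n_0}$, independently of the deletions elsewhere. So the law of $D\setminus B_1$ is absolutely continuous with respect to the law of $D$.

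Suppose that $\liminf N(G_n)<\infty$. By (c), almost surely no nonzero function in $PW(S)$ vanishes on $D\setminus B_1$. But with positive probability $D$ has a point $x\in B_1$, and then $L_x$ is such a function. So $N(G_n)\to\infty$, and we conclude as in Theorem 5. ∎

### Proof of Proposition 8

Kadec's theorem (see Young, 1980) gives constants $A,A'>0$, depending only on $\alpha$, with two properties:

- $A\|a\|_{\ell^2}^2\le\int_I|\hat a|^2\le A'\|a\|_{\ell^2}^2$ for every interval $I$ of unit length;
- $A\|g\|^2\le\sum_{x\in D}|g(x)|^2$ for $g\in PW([-\frac12,\frac12])$.

Put $s=\sum_{k\ge0}G(k+\frac12)$. Let $\mathbf R_{\rm out}$ be the covariance matrix of the part of $G$ on $|\omega|>\frac12$. Splitting the line into unit intervals centred at the integers gives
$$\mathbf R_G\ge As\,I,\qquad\mathbf R_{\rm out}\le2A's\,I .$$

We have $\hat K_0=G\hat a$ with $a=\mathbf R_G^{-1}\delta_0$, so $\|a\|_{\ell^2}\le1/(As)$. Split $K_0=K_{\rm in}+K_{\rm out}$ at the frequencies $\pm\frac12$. Then
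$$\|K_{\rm out}\|^2\le G(\tfrac12)\,a^T\mathbf R_{\rm out}a\le2A'/A^2 .$$
The samples of $K_{\rm in}$ on $D$ are $\delta_0-\mathbf R_{\rm out}a$. Therefore $\|K_{\rm in}\|\le A^{-1/2}(1+2A'/A)$. Neither bound depends on $G$ or on the realization of $D$. ∎
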